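# Projection Followed by Vector Quantization Is Optimal for Group-Wise Reconstruction in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FedVQCS framework of Oh, Jeon, Chen, and Saad, the parameter server splits the devices into groups, decodes each group separately, and adds the results. We ask what the best compression method is for such a server, with no restriction on the encoders or the group decoders. For equicorrelated Gaussian model updates, we prove a lower bound on the reconstruction error that holds in every dimension. The bound equals the error of dimensionality reduction by an explicit ratio $R^\star$, followed by vector quantization and binning. With $G$ groups and equal link capacities, it is asymptotically attained if and only if $(G/R^\star)I$ is a sum of $G$ orthogonal projections. This covers $R^\star=1$, $R^\star=G$, and, for $G\ge4$, all of $[G/(G-2),\,G-2]$. The structure is also necessary: in any scheme attaining the bound, the devices of each group act through one common projection. The case $G=1$ is the known Gaussian sum-rate theorem, in which dimensionality reduction never helps.

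## I. Introduction

In each round of federated learning (FL), a parameter server (PS) needs the average of the model updates held by many devices. The uplinks often carry less than one bit per model entry, so the updates must be compressed. Since the updates are correlated, decoding them jointly saves bits, but a joint decoder for all devices is expensive.

FedVQCS [1] takes an intermediate route. Each device sparsifies its update, reduces the dimension by a ratio $R$, and applies a vector quantizer. The PS forms $G$ groups of $K'$ devices, where the members of a group share a projection matrix. It runs one recovery per group and adds the $G$ outputs. In [1], the ratio $R$ is chosen to minimize an upper bound on the error of this particular scheme.

Suppose that we keep only the last step, in which the groups are decoded separately and the outputs are added. What should the devices then do? In particular, are the dimensionality reduction and the shared projection mere conveniences, or does this form of reconstruction require them?

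### A. Prior Works

For a single group and Gaussian updates, the problem is a version of the quadratic Gaussian CEO problem. Berger–Tung coding [2], which is vector quantization followed by binning, is optimal by the results of Oohama [3], Prabhakaran, Tse, and Ramchandran [4], and Wagner, Tavildar, and Viswanath [5]. Those converses allow an arbitrary joint decoder, so they cannot measure the cost of decoding in groups.

Several FL compressors exploit correlation without joint decoding. Szlendak, Tyurin, and Richtárik [6] give the devices complementary sets of coordinates and compose this with quantization. Suresh *et al.* [7] correlate the rounding decisions and prove lower bounds in dimension one, leaving tightness in higher dimensions open. Panferov *et al.* [8] combine the two ideas by giving each group its own block of coordinates, and bound the error for identical updates. Vardhan and Mazumdar [9] give schemes whose error decays exponentially in the number of devices, up to a dissimilarity term. Our use of complementary subspaces comes from [6] and [8].

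Projections that sum to a multiple of the identity are called tight fusion frames [10]. They are known to be optimal for linear estimation from noisy subspace measurements [11], where the projections are part of the model. To our knowledge, neither the distortion-rate function of group-wise reconstruction nor the structure of its optimal codes has been determined.

### B. Contributions

- We prove a converse for arbitrary encoders, group decoders, and shared randomness. It holds for every dimension, group size, and capacity profile (Theorem 2).
- We give a matching scheme and, for equal capacities, characterize exactly when the converse is tight (Theorems 1 and 4). In the remaining cases we prove that it is not tight. There we determine the optimal effective noise only within a factor $1+O(1/G)$.
- We show that every scheme attaining the converse has, asymptotically, a scaled orthogonal projection as its linear response. This projection is common to a group, and the $G$ projections form a tight fusion frame (Theorem 3).
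- We optimize the parameters. With $G\ge2$, the ratio $R^\star$ exceeds one at low capacity exactly when the correlation $\rho$ exceeds $1/(1+\sqrt{K'})$, although the updates are not sparse. At low capacity and with many groups, a group size of order $\ln\frac1{1-\rho}$ is necessary and sufficient for a bounded grouping penalty.

Section II gives the model and Section III the scheme. Section IV contains the optimality results, Section V evaluates them, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

There are $K=GK'$ devices, partitioned into fixed groups $\mathcal K_1,\dots,\mathcal K_G$ of size $K'$. We write $g(k)$ for the group of device $k$. The local model updates are

$$
x_k=z+n_k\in\mathbb R^N,\qquad z\sim\mathcal N(0,\rho I),\qquad n_k\sim\mathcal N(0,\nu I),
$$

where $z,n_1,\dots,n_K$ are independent, $0<\rho<1$, and $\nu=1-\rho$. The global model update is $\bar x=\frac1K\sum_kx_k$. Its variance per entry is $\sigma^2=\rho+\nu/K$.

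Device $k$ has a link of capacity $C_k>0$ nats per entry. The average capacity is $C=\frac1K\sum_kC_k$.

### A. Group-Wise Reconstruction

Let $U$ be shared randomness, independent of the updates. A *group-wise scheme* consists of:

- messages $W_k=W_k(x_k,U)\in\{1,\dots,\lfloor e^{NC_k}\rfloor\}$;
- square-integrable group outputs $c_g=c_g\big((W_k)_{k\in\mathcal K_g},U\big)\in\mathbb R^N$.

The estimate and its distortion are

$$
\hat x=\frac1K\sum_{g=1}^Gc_g,\qquad \frac1N\mathbb E\|\hat x-\bar x\|^2 .
$$

Let $D_N$ be the infimum of the distortion over all such schemes. Concatenating schemes shows that $ND_N$ is subadditive, so $D^\star=\lim_ND_N$ exists.

One round of FedVQCS with fixed groups and equal weights is a group-wise scheme. Sparsification, projection, and quantization form $W_k$, while aggregation and sparse recovery form $c_g$.

### B. Key Challenge

A group output need not be a good estimate of anything. It can have a large error, even a nonlinear function of $z$, that the other groups cancel. A converse therefore cannot treat the groups as separate estimation problems. Nor can it replace $\hat x$ by the conditional mean given all messages, since that removes the constraint being studied.

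## III. Proposed Framework

### A. Overview

The scheme has a ratio $R\in[1,G]$ and a noise parameter $w>\nu$. Put

$$
\omega=w-\nu,\qquad \kappa=(1+\omega)^{-1/2},\qquad Q_0=-\tfrac12\ln(1-\kappa^2).
$$

Group $g$ has a matrix $A_g\in\mathbb R^{M_g\times N}$ with orthonormal rows, and $P_g=A_g^{\mathsf T}A_g$. As $N\to\infty$, we require

$$
\frac{M_{g(k)}}{N}\to\frac{C_k}{RC}\ \text{ for all }k,\qquad 
\Big\|\sum_gP_g-\frac GR I\Big\|_F^2=o(N).\tag{1}
$$

Every device thus spends $Q=RC$ nats per projected entry. The shared randomness consists of a Haar orthogonal matrix $O$ and the codebooks and labels below.

### B. Compression of the Local Update

1. *Dimensionality reduction:* Device $k\in\mathcal K_g$ computes $y_k=A_gOx_k$.
2. *Vector quantization:* The device has its own codebook of $\lceil e^{M_gQ_0}\rceil$ independent uniform unit vectors. It selects the codeword $s_k$ that maximizes $s_k^{\mathsf T}y_k$.
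3. *Binning:* Each codeword has an independent uniform label in $\{1,\dots,\lfloor e^{NC_k}\rfloor\}$. The device sends the label of $s_k$.

### C. Reconstruction of the Global Update

Fix a small $\varepsilon>0$. For group $g$, the PS looks for one codeword per device, carrying the received label, such that all pairwise inner products are within $\varepsilon$ of $\kappa^2\rho$. If there is exactly one such tuple $(\hat s_k)$, it sets

$$
c_g=\beta\,\frac{R\sqrt{M_g}}{\kappa}\,O^{\mathsf T}A_g^{\mathsf T}\sum_{k\in\mathcal K_g}\hat s_k,
\qquad \beta=\frac{K\sigma^2}{K\rho+Rw}.
$$

Otherwise it sets $c_g=0$.

**Remark 1 (Comparison with FedVQCS):** As in [1], a group shares one projection and its quantized vectors are summed in the reduced dimension. Here there is no sparsification, the indices are binned, and different groups use different matrices. Within a group the scheme is Berger–Tung coding with spherical codebooks, whose errors are known to behave like Gaussian noise [14].

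## IV. Optimization and Optimality Analysis

### A. Distortion of the Proposed Framework

For $w>\nu$, define

$$
\varphi(w)=\frac1{2K'}\ln\Big(1+\frac{K'\rho}{w}\Big)+\frac12\ln\frac{w}{w-\nu}.
$$

This function decreases from $\infty$ to $0$. Define also

$$
\Psi(R)=R\,\varphi^{-1}(RC),\qquad 
D(v)=\sigma^2-\frac{\sigma^4}{\rho+v/K}=\sigma^2\,\frac{v-\nu}{v+K\rho}.
$$

The function $D$ is strictly increasing. We call its argument the *effective noise* per device.

**Theorem 1:** Suppose that (1) holds, $w>\varphi^{-1}(RC)$, and $\varepsilon$ is small enough. Then the distortion of the proposed scheme tends to $D(Rw)$. Hence $D^\star\le D(\Psi(R))$.

The same limit holds for any deterministic updates with $\|x_k\|^2/N\to1$ and $x_j^{\mathsf T}x_k/N\to\rho$ for $j\ne k$.

*Proof:* See Appendix A. ∎

### B. Optimization of the Dimensionality Reduction Ratio

For $r,v>0$, let $\Phi=\Phi_{\rm c}+\Phi_{\rm p}$, where

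$$
\Phi_{\rm c}(r,v)=\frac12\int_0^\rho\frac{dt}{v+K'rt},\qquad 
\Phi_{\rm p}(r,v)=\frac12\int_0^\nu\frac{dt}{v-rt},
$$

and $\Phi_{\rm p}=\infty$ if $v\le r\nu$. Where it is finite, $\Phi(r,v)=\varphi(v/r)/r$. Therefore

$$
\Phi(r,v)\le C\iff v\ge\Psi(r).\tag{2}
$$

**Lemma 1:** The function $\Psi$ is strictly convex. Its minimizer on $[1,G]$ is

$$
R^\star=\min\{G,\ \max\{1,\ Q^\star/C\}\},
$$

where $Q^\star$ depends only on $\rho$ and $K'$. If $\rho\le1/(1+\sqrt{K'})$, then $Q^\star=0$. Otherwise $Q^\star=\varphi(w^\star)$, where $w^\star>\nu$ is the unique root of

$$
2\varphi(w)=\frac{\rho}{w+K'\rho}+\frac{\nu}{w-\nu}.\tag{3}
$$

*Proof:* Each integrand in $\Phi$ is convex in $(r,v)$. Along any given direction it is strictly convex for all but at most one $t$. Thus $\Phi$ is strictly convex, and by (2) so is $\Psi$.

Write $C\Psi(R)=h(RC)$, where $h(Q)=Q\varphi^{-1}(Q)\ge\nu Q$. As $w\to\infty$,

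$$
h(\varphi(w))=w\varphi(w)=\frac12+\frac{\nu^2-K'\rho^2}{4w}+O(w^{-2}).
$$

Hence $h'(0+)=(\nu^2-K'\rho^2)/2$. So $h$ has an interior minimum exactly when $K'\rho^2>\nu^2$, and is increasing otherwise. Differentiating $w\varphi(w)$ gives (3). ∎

We write $v^\star=\Psi(R^\star)$. While $1<R^\star<G$, a change in capacity changes the number of projected entries and leaves the rate $Q^\star$ per entry fixed.

### C. Converse for Arbitrary Group-Wise Schemes

**Theorem 2:** For every $N$ and all capacities with average $C$,

$$
D_N\ge D(v^\star).
$$

*Proof:* See Appendix B. ∎

The proof is built on the matrices

$$
J_k=\frac1\nu\,\mathbb E\big[c_{g(k)}n_k^{\mathsf T}\mid z,U\big],\tag{4}
$$

which give the linear response of a group output to one device. We multiply all $c_g$ by a common scalar so that $\sum_k\mathbb E\operatorname{tr}J_k=KN$, and call the result the *normalized* scheme. The number

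$$
r=\frac1{KN}\sum_k\mathbb E\|J_k\|_F^2\tag{5}
$$

then serves as a reduction ratio for an arbitrary scheme. It equals $R$ when each $J_k$ is $R$ times a projection of rank $N/R$.

A large $r$ lowers the bound $\Phi_{\rm c}$ on the information spent on $z$ and raises the bound $\Phi_{\rm p}$ on the information spent on the $n_k$. The converse follows because the same $r$ enters both.

### D. Structure of Optimal Schemes

**Theorem 3:** Consider any sequence of group-wise schemes, with $N\to\infty$, whose distortion tends to $D(v^\star)$. There are orthogonal projections $P_1,\dots,P_G$, depending only on $N$ and $U$, such that the normalized schemes satisfy

$$
\mathbb E\|J_k-R^\star P_{g(k)}\|_F^2=o(N)\ \text{ for all }k,\qquad
\mathbb E\Big\|\sum_gP_g-\frac{G}{R^\star}I\Big\|_F^2=o(N).
$$

*Proof:* See Appendix C. ∎

The sharing of a projection within a group, which [1] imposes to make aggregation possible, is therefore forced by attaining the bound.

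### E. The Distortion-Rate Function

Let $\Sigma_G$ be the set of numbers $\alpha$ for which $\alpha I$ is a sum of $G$ orthogonal projections on some nonzero complex Hilbert space. Clearly $0,1,\dots,G\in\Sigma_G$. We use the following results of Kruglyak, Rabanovich, and Samoĭlenko [12], as stated in [13, Sec. 2 and Theorem 2.2].

- $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$.
- For $G\ge4$, $\Sigma_G$ is the union of $\{\alpha:\alpha^2\le G(\alpha-1)\}$ and a countable set of rationals.
- Every rational $\alpha\in\Sigma_G$ is realized in finite dimension.

Put $\mathcal R_G=\{R\in[1,G]:G/R\in\Sigma_G\}$. This set contains $1$ and $G$. For $G\ge4$ it contains

$$
\{R:R^2\le G(R-1)\}\supseteq\Big[\frac{G}{G-2},\,G-2\Big].\tag{6}
$$

**Theorem 4:** Let $C_k=C$ for all $k$. Then

$$
D^\star=\sigma^2\,\frac{v^\star-\nu}{v^\star+K\rho}\quad\text{if and only if}\quad R^\star\in\mathcal R_G .
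$$

In all cases $D(v^\star)\le D^\star\le D(\theta_Gv^\star)$, where $\theta_G=2$ for $G\le3$ and $\theta_G=G/(G-2)$ for $G\ge4$.

*Proof:* Let $R\in\mathcal R_G$ be rational. Take finite-dimensional projections with sum $(G/R)I$, and regard the complex space as a real one. The direct sum of the $G$ cyclic relabelings gives projections of equal rank. Repeating this block and padding with $O(1)$ zero coordinates gives (1). Thus $D^\star\le D(\Psi(R))$. The rationals are dense in $\mathcal R_G$, so this holds for all $R\in\mathcal R_G$ by continuity. With Theorem 2, this proves the "if" part.

By the listed sets and (6), some $R\in\mathcal R_G$ satisfies $R^\star\le R\le\theta_GR^\star$. Since $\Psi(R)/R$ is decreasing, $\Psi(R)\le\theta_Gv^\star$. This proves the general upper bound.

Now suppose that $D^\star=D(v^\star)$, and put $\alpha=G/R^\star$. By Theorem 3 we can fix a value of $U$ for each $N$ so that $\|\sum_gP_g-\alpha I\|_F^2=o(N)$. We take a standard tracial limit (compare [13]). Pass to a subsequence along which the normalized trace of every word in the $P_g$ converges. On complex noncommutative polynomials in $G$ variables, define

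$$
\langle p,q\rangle=\lim_N\tfrac1N\operatorname{tr}\big(q(P)^*p(P)\big).
$$

Factoring out null vectors and completing gives a Hilbert space with $\|1\|=1$. Left multiplication by each variable is a self-adjoint idempotent contraction. These $G$ projections sum to $\alpha I$, because

$$
\Big\|\Big(\sum_gP_g-\alpha I\Big)p(P)\Big\|_F\le\Big\|\sum_gP_g-\alpha I\Big\|_F\,\|p(P)\|_{\rm op}=o(\sqrt N).
$$

Hence $\alpha\in\Sigma_G$. ∎

### F. Unequal Capacities and the Choice of Group Size

**Corollary 1:** Suppose that $C_k$ is constant within each group, $G/R^\star$ is an integer, and $\max_kC_k\le R^\star C$. Then $D^\star=D(v^\star)$, so unequal capacities cause no loss. The last two conditions hold automatically if $GC\le Q^\star$.

*Proof:* On a circle of circumference one, lay consecutive half-open arcs, one per group, of lengths $C_k/(R^\star C)\le1$. Their total length is the integer $G/R^\star$, so each point is covered that many times. Place the $N$ coordinates evenly on the circle and let $P_g$ select those in arc $g$. Then (1) holds, and Theorems 1 and 2 apply. If $GC\le Q^\star$, then $R^\star=G$, and $GC$ is the sum of the $G$ per-group values of $C_k$. ∎

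**Corollary 2:** Let $\Lambda=1+\frac1{K'}\ln(1+K'\rho/\nu)$. Then $v^\star\ge\nu\Lambda/(2C)$. If $\Lambda/G\le2C\le\ln2$, then also $v^\star\le\nu\Lambda/C$.

*Proof:* We have $C\Psi(R)=w\varphi(w)$ with $w=\varphi^{-1}(RC)>\nu$. The function $w\ln(1+K'\rho/w)$ is increasing, and $w\ln\frac{w}{w-\nu}\ge\nu$. This gives the lower bound.

For the upper bound, note that $\frac12\ln2\le\varphi(2\nu)\le\Lambda/2$. Hence $R=\varphi(2\nu)/C$ lies in $[1,G]$, and $\Psi(R)=2\nu R\le\nu\Lambda/C$. ∎

The factor $\Lambda$ is the penalty for grouping, and it tends to one as $K'\to\infty$. Since $\ln(1/\nu)\le K'(\Lambda-1)\le\ln(K'/\nu)$, it stays bounded as $\rho\to1$ exactly when $K'=\Omega(\ln(1/\nu))$.

## V. Numerical Results and Analysis

We evaluate the formulas for the network size used in the MNIST experiments of [1], namely $K=75$ and $G=25$, at $0.1$ bit per entry. These are values for the Gaussian model, not training experiments. The last three columns give the normalized distortion $D(\Psi(R))/\sigma^2$.

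| $\rho$ | $Q^\star$ (bits) | $R^\star$ | $R=R^\star$ | $R=1$ | $R=25$ |
|---|---|---|---|---|---|
| 0.5 | 0.33 | 3.3 | 0.143 | 0.146 | 0.250 |
| 0.9 | 1.38 | 13.8 | 0.031 | 0.082 | 0.038 |
| 0.99 | 2.26 | 22.6 | 0.0040 | 0.073 | 0.0040 |

By (6), $\mathcal R_{25}$ contains $[1.05,\,23.95]$. The column $R=R^\star$ is therefore the optimum over all group-wise schemes. Omitting dimensionality reduction ($R=1$) loses a factor of about 18 at $\rho=0.99$. Giving the groups disjoint blocks of coordinates ($R=25$) loses a factor of about 1.7 at $\rho=0.5$.

## VI. Conclusion

For equicorrelated Gaussian updates, we have determined the best possible error of group-wise reconstruction whenever $R^\star\in\mathcal R_G$. A shared projection followed by vector quantization and binning attains it, and every optimal scheme has the same linear response. Dimensionality reduction is useful here because it limits how many groups describe each direction of the common part of the updates.

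The exact error for $R^\star\notin\mathcal R_G$ remains open. The analysis also concerns a single round with known correlation and unrestricted codebook complexity. Extending the converse to sparse updates is a natural next step.

## Appendix A: Proof of Theorem 1

All limits in this appendix are in probability. Under either assumption on the updates, $x_j^{\mathsf T}x_k/N\to\rho+\nu\delta_{jk}$. For deterministic matrices $B$ of bounded operator norm, concentration of Haar measure gives

$$
\frac1Nx_j^{\mathsf T}O^{\mathsf T}BOx_k-\frac{\operatorname{tr}B}{N}(\rho+\nu\delta_{jk})\to0.\tag{7}
$$

*Quantization.* Fix a group and write $M=M_g$. For $0<a<1$, a spherical cap of angular radius $\arccos a$ has measure $(1-a^2)^{M/2}e^{o(M)}$. By the choice of $Q_0$, the cosine between $s_k$ and $y_k$ tends to $\kappa$. With (7), this gives

$$
\frac{\sqrt M}{\kappa}s_k=y_k+\sqrt{\omega M}\,t_k+o(\sqrt N).\tag{8}
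$$

Given the updates and $O$, the $t_k$ are independent, and $t_k$ is uniform on the unit sphere of $y_k^\perp$. Hence $s_j^{\mathsf T}s_k\to\kappa^2\rho$ for distinct members of a group. The true tuple passes the decoder's test with probability tending to one.

*Decoding.* Let $S_j=\kappa^2(\rho\mathbf 1\mathbf 1^{\mathsf T}+wI_j)$, which has unit diagonal. Put $d_j=\det S_{j+1}/\det S_j$, with $d_0=1$. The $d_j$ are conditional variances in an exchangeable Gaussian vector, so they are nonincreasing.

Suppose that $j$ unit vectors pass the test. A further unit vector can pass with them only if its squared distance from their span is at most $d_j+O(\varepsilon)$. For a uniform vector and $j\ge1$, this squared distance has law $\mathrm{Beta}(\frac{M-j}2,\frac j2)$. The probability of passing is therefore at most

$$
\exp\{M[\tfrac12\ln d_j+O(\varepsilon)+o(1)]\}.
$$

This bound is trivially valid for $j=0$ too.

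Condition on the $y_k$ and on selected codewords that pass the test and have positive cosines. The unselected codewords are then independent. Each is uniform outside a cap of measure at most $1/2$, so its density is at most $2$.

Consider tuples with $\ell\ge1$ wrong entries. Monotonicity of the $d_j$ gives $\prod_{j=K'-\ell}^{K'-1}d_j\le(\det S_{K'})^{\ell/K'}$. So the expected number of such tuples that have the right labels and pass the test is at most

$$
\exp\Big\{\ell M\Big[Q_0-RC+\frac{\ln\det S_{K'}}{2K'}+O(\varepsilon)+o(1)\Big]\Big\}.
$$

Since $\det S_{K'}=(\kappa^2w)^{K'}(1+K'\rho/w)$, we have

$$
Q_0+\frac{\ln\det S_{K'}}{2K'}=\varphi(w)<RC.
$$

For small $\varepsilon$, every group is thus decoded correctly with probability tending to one.

*Distortion.* Put $c=\beta^{-1}\sum_gc_g$. By (8),

$$
Oc=R\sum_kP_{g(k)}Ox_k+R\sum_k\sqrt{\omega M_{g(k)}}\,A_{g(k)}^{\mathsf T}t_k+o(\sqrt N).
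$$

Each term of the second sum has inner product $o(N)$ with every other term and with $O\bar x$. By (1), $\|R\sum_kP_{g(k)}-KI\|_F^2=o(N)$ and $\sum_kM_{g(k)}/N\to K/R$. Applying (7) gives

$$
\frac{\|c\|^2}{N}\to K^2\rho+KR(\nu+\omega),\qquad 
\frac{c^{\mathsf T}\bar x}{N}\to K\sigma^2,\qquad 
\frac{\|\bar x\|^2}{N}\to\sigma^2 .
$$

Hence $\|\hat x-\bar x\|^2/N\to\beta^2(\rho+Rw/K)-2\beta\sigma^2+\sigma^2=D(Rw)$. The expectations also converge, because $\|\hat x\|^2/N$ is bounded and $\|\bar x\|^2/N$ is uniformly integrable. Letting $w\downarrow\varphi^{-1}(RC)$ gives the bound on $D^\star$. ∎

## Appendix B: Proof of Theorem 2

We start with an inequality that combines de Bruijn's identity, in its Brownian form (see [16]), with the Cramér–Rao argument. Fisher information was used in a CEO converse in [15].

**Lemma 2:** Let $\xi\sim\mathcal N(0,\tau I_N)$ be independent of $T$. Let $W$ be finite-valued, and let $c=c(W,T)\in\mathbb R^N$ be square-integrable. Let $(\xi_t)_{0\le t\le\tau}$ be a Brownian motion with $\xi_\tau=\xi$ whose bridge is independent of $(\xi,W,T)$. Define

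$$
V(t)=\frac1N\mathbb E\big\|c-\mathbb E[c\mid\xi_t,T]\big\|^2,\qquad 
\gamma=\frac{\mathbb E[c^{\mathsf T}\xi]}{N\tau}.
$$

(a) We have $V(t)=V(0)-\sum_{j\ge1}a_jt^j$, where $a_j\ge0$ and

$$
a_1=\frac1N\mathbb E\big\|\tau^{-1}\mathbb E[c\,\xi^{\mathsf T}\mid T]\big\|_F^2 .
$$

If $f=\mathbb E[c\mid\xi,T]$ is smooth in $\xi$ with square-integrable Jacobian, then $\sum_jja_j\tau^{j-1}=\frac1N\mathbb E\|\nabla f\|_F^2$.

(b) If $\gamma\ne0$, then

$$
\frac1NI(\xi;W\mid T)\ge\frac12\int_0^\tau\frac{\gamma^2}{V(t)}\,dt .
$$

*Proof:* For fixed $T$, expand $f=\sum_jf_j$ by Hermite degree. Conditioning on $\xi_t$ preserves the orthogonality of the $f_j$ and multiplies the squared norm of $f_j$ by $(t/\tau)^j$. Also $\mathbb E\|\nabla f\|_F^2=\sum_j(j/\tau)\mathbb E\|f_j\|^2$. This gives (a) with $a_j=\mathbb E\|f_j\|^2/(N\tau^j)$.

For (b), fix $T$ and discard values of $W$ that have probability zero. For $t<\tau$, the functions $p_i(t,y)=\Pr(W=i\mid\xi_t=y,T)$ are positive and smooth, and they solve the backward heat equation. Itô's formula for the bounded process $\sum_ip_i\ln p_i$, averaged over $T$, gives

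$$
I(\xi;W\mid T)\ge\frac12\int_0^\tau F(t)\,dt,\qquad 
F(t)=\mathbb E\sum_i\frac{\|\nabla p_i\|^2}{p_i}(t,\xi_t).
$$

Let $m=\sum_ic(i,T)p_i$. Since $\sum_i\nabla p_i=0$,

$$
\operatorname{div}m=\sum_i\big(c(i,T)-m\big)^{\mathsf T}\nabla p_i .
$$

Gaussian integration by parts gives $\mathbb E\operatorname{div}m(t,\xi_t)=\mathbb E[c^{\mathsf T}\xi_t]/t=N\gamma$. By Cauchy–Schwarz, $(N\gamma)^2\le NV(t)F(t)$, which proves (b). ∎

*Step 1: Normalization.* Let $\mu_g=\mathbb E[c_g\mid z,U]$ and $c=\sum_gc_g$. For fixed $U$, the output $c_g$ is a bounded function of the updates. Differentiating their conditional density given $z$ shows that $\mu_g$ is smooth in $z$, with

$$
\nabla_z\mu_g=\sum_{k\in\mathcal K_g}J_k.\tag{9}
$$

Put $\gamma=\frac1{KN}\sum_k\mathbb E\operatorname{tr}J_k$. By (4), (9), and integration by parts,

$$
\mathbb E[c^{\mathsf T}z]=KN\rho\gamma,\qquad \mathbb E[c^{\mathsf T}\bar x]=KN\sigma^2\gamma .
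$$

If $\gamma=0$, the distortion is at least $\sigma^2>D(v^\star)$. Otherwise divide every $c_g$ by $\gamma$, so that $\hat x=\gamma c/K$. From now on $c_g$, $c$, $\mu_g$, and $J_k$ refer to this normalized scheme. By Cauchy–Schwarz, the number $r$ in (5) is at least $1$.

Define

$$
v=\frac{\mathbb E\|c-Kz\|^2}{KN},\qquad 
v_0=\frac{\sum_g\mathbb E\|c_g-\mu_g\|^2}{KN},\qquad 
\eta=\frac{\mathbb E\|\sum_g\mu_g-Kz\|^2}{KN}.
$$

The $c_g$ are independent given $(z,U)$, so $v=v_0+\eta$. Since $\mathbb E\|c\|^2=KN(K\rho+v)$, the distortion equals

$$
\gamma^2(\rho+v/K)-2\gamma\sigma^2+\sigma^2\ \ge\ D(v).\tag{10}
$$

It remains to show that $v\ge v^\star$.

*Step 2: Splitting the rate.* As in [3] and [4], put

$$
I_{\rm c}=\frac1{KN}\sum_gI(z;W_{\mathcal K_g}\mid U),\qquad 
I_{\rm p}=\frac1{KN}\sum_kI(n_k;W_k\mid z,U).
$$

Given $(z,U)$, the messages are independent and $W_k$ is a function of $n_k$. Therefore

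$$
I_{\rm c}+I_{\rm p}=\frac1{KN}\sum_gH(W_{\mathcal K_g}\mid U)\le C.\tag{11}
$$

*Step 3: The private part.* Let $f_k=\mathbb E[c_{g(k)}\mid n_k,z,U]$. The other messages are independent of $n_k$ given $(z,U)$, so $f_k$ is a function of $(W_k,z,U)$. For $k\in\mathcal K_g$, the vectors $f_k-\mu_g$ are mutually orthogonal $L^2$ projections of $c_g-\mu_g$. Bessel's inequality gives

$$
\frac1{KN}\sum_k\mathbb E\|f_k-\mu_{g(k)}\|^2\le v_0.\tag{12}
$$

Choose $k$ uniformly at random and apply Lemma 2 with $T=(k,z,U)$, $\xi=n_k$, $W=W_k$, and $c=f_k$. The gain in the lemma is $1$, the coefficient $a_1$ is $r$, and $V(0)\le v_0$. Thus $0\le V(t)\le v_0-rt$ on $[0,\nu]$, and

$$
I_{\rm p}\ge\Phi_{\rm p}(r,v_0).\tag{13}
$$

In particular $v_0>r\nu$.

*Step 4: The common part.* Choose $g$ uniformly at random and apply Lemma 2 with $T=(g,U)$, $\xi=z$, $W=W_{\mathcal K_g}$, and $c=c_g$. Then $V(\rho)=K'v_0$. By (9), the gain is $K'$, and

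$$
\sum_jja_j\rho^{j-1}=\frac1{GN}\sum_g\mathbb E\Big\|\sum_{k\in\mathcal K_g}J_k\Big\|_F^2\le K'^2r.\tag{14}
$$

The left side is $-V'(\rho)$. Since $V$ is concave, it lies below its tangent at $\rho$, and hence

$$
V(t)\le\bar V(t):=K'v_0+K'^2r(\rho-t).
$$

Lemma 2(b) now gives

$$
I_{\rm c}\ge\frac{K'}2\int_0^\rho\frac{dt}{V(t)}\ge\frac{K'}2\int_0^\rho\frac{dt}{\bar V(t)}=\Phi_{\rm c}(r,v_0).\tag{15}
$$

We need a second bound for the case $r>G$. Conditional independence and data processing give

$$
KNI_{\rm c}\ge I(z;W_1,\dots,W_K\mid U)\ge I(z;c).
$$

The best scalar multiple of $c$ estimates $z$ with error $\rho v/(K\rho+v)$ per entry. The Gaussian rate-distortion bound therefore yields

$$
I_{\rm c}\ge\frac1{2K}\ln\Big(1+\frac{K\rho}{v}\Big)=\Phi_{\rm c}(G,v).\tag{16}
$$

*Step 5: Conclusion.* Let $\bar r=\min\{r,G\}$. Use (15) if $r\le G$ and (16) otherwise. Since $v_0\le v$ and $r\ge\bar r$, (11) and (13) give

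$$
C\ge\Phi_{\rm c}(\bar r,v)+\Phi_{\rm p}(r,v_0)\ge\Phi(\bar r,v).\tag{17}
$$

By (2), $v\ge\Psi(\bar r)\ge v^\star$. ∎

## Appendix C: Proof of Theorem 3

We keep the notation of Appendix B and write $R=R^\star$.

*Step 1: The bounds are asymptotically tight.* Since $D(v^\star)<\sigma^2$, the schemes can be normalized for large $N$. By (10) and $v\ge v^\star$, we have $v\to v^\star$.

The pairs $(r,v_0)$ are bounded because $\nu\le r\nu<v_0\le v$. Let $(r',v')$ be a limit point, and put $\bar r'=\min\{r',G\}$. Fatou's lemma and (17) give

$$
C\ge\Phi_{\rm c}(\bar r',v^\star)+\Phi_{\rm p}(r',v')\ge\Phi(\bar r',v^\star)\ge C,
$$

where the last step uses $v^\star\le\Psi(\bar r')$. So equality holds throughout. Uniqueness of the minimizer of $\Psi$ gives $\bar r'=R$. Strict monotonicity of $\Phi_{\rm p}$ in each argument gives $r'=R$ and $v'=v^\star$. Combining this with (11), (13), and (15), we obtain

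$$
r\to R,\quad v_0\to v^\star,\quad \eta\to0,\quad 
I_{\rm c}\to\Phi_{\rm c}(R,v^\star),\quad I_{\rm p}\to\Phi_{\rm p}(R,v^\star).\tag{18}
$$

*Step 2: Each group has a single response matrix.* Take $V$, $\bar V$, and $a_j$ from Step 4 of Appendix B. By (15) and (18), $\int_0^\rho(1/V-1/\bar V)\,dt\to0$. Since $V\le\bar V$ and $\bar V$ is uniformly bounded, $\int_0^\rho(\bar V-V)\,dt\to0$.

For $j\ge2$,

$$
\int_0^\rho\big[j\rho^{j-1}(\rho-t)-(\rho^j-t^j)\big]dt=\frac{j(j-1)}{2(j+1)}\rho^{j+1}\ge\frac{\rho^2}{6}\,j\rho^{j-1}.
$$

Together with (14), this gives $\int_0^\rho(\bar V-V)\,dt\ge\frac{\rho^2}6(K'^2r-a_1)$.

Put $L_g=\frac1{K'}\sum_{k\in\mathcal K_g}\mathbb E[J_k\mid U]$. By (9) and integration by parts, $\rho^{-1}\mathbb E[c_gz^{\mathsf T}\mid U]=K'L_g$. The formula for $a_1$ and the variance decomposition then give

$$
\frac1{KN}\sum_k\mathbb E\|J_k-L_{g(k)}\|_F^2=r-\frac{a_1}{K'^2}\to0.\tag{19}
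$$

The part of $\sum_g\mu_g-Kz$ of Hermite degree one is $K'(\sum_gL_g-GI)z$. Since $\eta\to0$,

$$
\mathbb E\Big\|\sum_gL_g-GI\Big\|_F^2=o(N).\tag{20}
$$

*Step 3: The singular values concentrate at $0$ and $R$.* Condition on $T=(k,z,U)$. Write $f_k-\mu_{g(k)}=J_kn_k+d$, so that $\mathbb E[d\,n_k^{\mathsf T}\mid T]=0$. Take a measurable singular value decomposition $J_k=\sum_is_iu_iq_i^{\mathsf T}$, and put $e_i=\mathbb E[(u_i^{\mathsf T}d)^2\mid T]$.

Given $T$, the variables $q_i^{\mathsf T}n_k$ are independent with law $\mathcal N(0,\nu)$. The message $W_k$ determines $s_iq_i^{\mathsf T}n_k+u_i^{\mathsf T}d$. By linear estimation, it carries at least $\frac12\ln(1+\nu s_i^2/e_i)$ nats about $q_i^{\mathsf T}n_k$. If $e_i=0$, finiteness of the message forces $s_i=0$, and we read the corresponding ratios as zero.

Let $(s,e)=(s_i,e_i)$ with $i$ and $k$ uniform, and put $y_t=e+s^2t$. Mutual information is superadditive over independent inputs, so

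$$
2I_{\rm p}\ge\int_0^\nu\mathbb E\frac{s^2}{y_t}\,dt.\tag{21}
$$

Moreover, $\mathbb Es\ge\mathbb E\operatorname{tr}J_k/N=1$ and $\mathbb Es^2=r$. By (12), $\mathbb Ee\le v_0-r\nu$.

Put $b=v^\star-R\nu>0$ and $\lambda_t=1/(b+Rt)$. By (18), $\mathbb Ey_t\le1/\lambda_t+o(1)$ uniformly in $t$, and $2I_{\rm p}\to\int_0^\nu\lambda_t\,dt$. Substituting the identity

$$
\frac{s^2}{y_t}=2\lambda_ts-\lambda_t^2y_t+\frac{(s-\lambda_ty_t)^2}{y_t}
$$

into (21) gives

$$
2(\mathbb Es-1)\int_0^\nu\lambda_t\,dt+\int_0^\nu\mathbb E\frac{(s-\lambda_ty_t)^2}{y_t}\,dt\le o(1).
$$

Both terms are nonnegative, so both tend to zero. Cauchy–Schwarz and $1/\lambda_t\le v^\star$ then give

$$
\int_0^\nu\mathbb E\Big|\frac{s}{\lambda_t}-y_t\Big|\,dt=\int_0^\nu\mathbb E\big|(sb-e)+t\,s(R-s)\big|\,dt\to0 .
$$

For real $A$ and $B$, we have $\int_0^\nu|A+Bt|\,dt\ge|B|\nu^2/4$. We conclude that

$$
\mathbb Es\to1,\qquad \mathbb E\big[s\,|s-R|\big]\to0.\tag{22}
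$$

*Step 4: The projections.* Let $\Pi_k=\sum_{i:\,s_i>R/2}q_iq_i^{\mathsf T}$. If $s_i\le R/2$, then

$$
\|(J_k-R\Pi_k)q_i\|^2=s_i^2\le s_i|s_i-R| .
$$

If $s_i>R/2$, then

$$
\|(J_k-R\Pi_k)q_i\|^2=\|s_iu_i-Rq_i\|^2\le2s_i|s_i-R|+4Rs_i\|u_i-q_i\|^2 .
$$

Also $\sum_is_i\|u_i-q_i\|^2=2(\sum_is_i-\operatorname{tr}J_k)$. By (22),

$$
\frac1{KN}\sum_k\mathbb E\|J_k-R\Pi_k\|_F^2\le2\,\mathbb E\big[s|s-R|\big]+8R(\mathbb Es-1)\to0.\tag{23}
$$

Finally, let $P_g$ be the spectral projection of $(L_g+L_g^{\mathsf T})/(2R)$ onto its eigenvalues above $1/2$. It depends only on $U$, and it minimizes $\|L_g-RP\|_F$ over orthogonal projections $P$. For $k\in\mathcal K_g$ we therefore have

$$
\|L_g-RP_g\|_F\le\|L_g-J_k\|_F+\|J_k-R\Pi_k\|_F .
$$

By (19) and (23), $\mathbb E\|L_g-RP_g\|_F^2=o(N)$. The two claims of the theorem now follow from (19) and (20). ∎
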